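# Necessary and sufficient conditions for hyper-V uniform ergodicity of Gibbs samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when a two-variable Gibbs sampler is uniformly ergodic, provided its latent variables are conditionally independent and belong to one-parameter exponential families. The prior and the design are arbitrary. Apart from a sign condition, the criterion is that both conditional distributions remain proper at the boundary of their parameter ranges. When it holds, the sampler satisfies a one-step global minorization and a uniform drift condition. When it fails, the worst-case total variation distance equals one at every time. For scale mixtures we obtain a minimax optimal convergence bound, and conditions for hyper-$V$ uniform ergodicity with every integrable $V$. Applications include the Pólya–Gamma, Kolmogorov–Gamma, Albert–Chib and Bayesian lasso samplers. A second characterization covers dependent, matrix-valued latent variables under log-concave priors.

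## 1. Introduction

A uniformly ergodic Markov chain has a burn-in period that works for every initial state. Brown and Khare [2] recently showed that a uniform drift condition $PV\le K$, together with a local minorization, gives this property in a norm weighted by $V$. They call the conclusion hyper-$V$ uniform ergodicity. They also showed that for some Gibbs samplers with a Gaussian conditional, a sufficient condition can be read from the invariant measure.

Other results on uniform ergodicity of regression samplers are likewise sufficient conditions, proved one model at a time [4, 9, 12, 18]. Several closely related samplers have been proved geometrically ergodic [3, 15, 17, 19], which leaves their uniform ergodicity undecided. Failure of a uniform drift condition does not decide it either, since a chain could return from infinity in several steps. The closest classification we know is that of Papaspiliopoulos and Roberts [13], for hierarchical location models with a scalar parameter. Particular conjugate families can also be diagonalized exactly [6].

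In this work, we ask whether the invariant measure gives a condition that is *necessary* as well as sufficient. We answer this for every target of the form

$$\widetilde\Pi(d\beta,d\omega)\ \propto\ \exp\Big(-\sum_{i=1}^n\omega_i s_i(\beta)\Big)\,\mu(d\beta)\prod_{i=1}^n\nu_i(d\omega_i),\tag{1}$$

with no smoothness, convexity or tail assumptions. Theorem 2.2 gives the criterion. It also shows that, in this class, uniform ergodicity forces both a one-step global minorization and a uniform drift condition with $V\to\infty$. For these targets, this settles the question left in the conclusion of [2] of whether the invariant measure can reveal a global minorization.

The answer is simplest for scale mixtures, where $\omega_i$ and $s_i$ are nonnegative with essential infimum zero. Such a sampler is uniformly ergodic if and only if (1) *remains proper after the exponential factor is deleted*. This complements the known link between positive recurrence of a Gibbs sampler and propriety of its joint distribution [8].

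The criterion is easy to apply. The Pólya–Gamma sampler with prior $\pi_0$ is uniformly ergodic exactly when the moment generating function of $\pi_0$ is finite at $X^T(y-\frac12\mathbf 1_n)$. The two-block Bayesian lasso sampler is uniformly ergodic exactly when the design has full column rank. The Albert–Chib sampler with a nonzero design and a fully supported prior never is. For the Pólya–Gamma and Kolmogorov–Gamma samplers with Gaussian priors, we improve the bounds of [2] and replace $V(\beta)=\|\beta\|^2$ by any integrable function.

Section 2 proves the characterization, and Section 3 develops optimal bounds for scale mixtures. Section 4 contains the applications. Section 5 treats dependent latent variables and shows that the structural hypotheses cannot simply be dropped. Section 6 concludes.

## 2. General result on uniform ergodicity of Gibbs samplers

Let $P$ be a Markov kernel on $\mathbf X$ with invariant probability measure $\Pi$. Total variation is normalized to be at most one, and $\|\xi\|_W=\sup_{|f|\le W}|\int f\,d\xi|$. For $V\ge0$, the chain is *hyper-$V$ uniformly ergodic* if $\sup_\beta\|P^t(\beta,\cdot)-\Pi\|_{1+V}$ is finite for large $t$ and decays geometrically.

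We use [2, Theorem 2.1] in the following form. Suppose that the *uniform drift condition* $PV\le K$ holds. Suppose also that $P(\beta,\cdot)\ge\alpha\xi$ on $\{V\le rK\}$ for some $r>1$, $\alpha>0$ and probability measure $\xi$. Then the chain is hyper-$V$ uniformly ergodic.

To rule out uniform ergodicity, we find a set at the boundary of the state space that the chain cannot leave quickly.

**Proposition 2.1** (Absorbing boundary). *Let $\phi$ be a Borel map from $\mathbf X$ to a compact metric space $E$, and let $D\subseteq E$ be closed. Suppose that:*

1. *$\Pi(\phi\in D)=0$, and $\Pi(\phi\in O)>0$ for every open $O\supseteq D$.*
2. *$P(\beta_j,\{\phi\in A\})\to0$ whenever $\phi(\beta_j)$ converges to a point of $D$ and $A\subseteq E\setminus D$ is compact.*

*Then, with the essential supremum taken under $\Pi$,*

$$\operatorname*{ess\,sup}_\beta\|P^t(\beta,\cdot)-\Pi\|_{\rm TV}=1\qquad\text{for all }t\ge1.\tag{2}$$

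*Proof.* Fix $\delta\in(0,1)$ and an open $O_0\supseteq D$ with $\Pi(\phi\in O_0)<\delta$. Given an open $O_l\supseteq D$, there is an open $O_{l+1}\supseteq D$ such that $P(\beta,\{\phi\in O_l\})\ge1-\delta$ whenever $\phi(\beta)\in O_{l+1}$. Otherwise, compactness would produce a sequence contradicting the second assumption with $A=E\setminus O_l$. On $\{\phi\in O_t\}$, which has positive measure, the distance in (2) is therefore at least $(1-\delta)^t-\delta$. Let $\delta\downarrow0$. ∎

In (1), let $\mu$ and the $\nu_i$ be $\sigma$-finite Borel measures on $\mathbb R^p$ and $\mathbb R$, respectively, and let $s:\mathbb R^p\to\mathbb R^n$ be Borel. Assume that the total mass in (1) is positive and finite. Write $\nu=\bigotimes_i\nu_i$ and

$$G_i(z_i)=\int e^{-wz_i}\,\nu_i(dw),\qquad G(z)=\prod_{i=1}^nG_i(z_i),\qquad L(\omega)=\int e^{-\omega^Ts(\beta)}\,\mu(d\beta).$$

Where these normalizing constants are finite, define

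$$\nu_{i,z_i}(dw)=\frac{e^{-wz_i}\nu_i(dw)}{G_i(z_i)},\qquad \nu_z=\bigotimes_i\nu_{i,z_i},\qquad \mu_\omega(d\beta)=\frac{e^{-\omega^Ts(\beta)}\mu(d\beta)}{L(\omega)}.$$

Let $S_i$ be the smallest closed interval containing $s_i$ almost everywhere under $\mu$, and let $T_i$ be the smallest closed interval carrying $\nu_i$. Put $S=\prod_iS_i$ and $T=\prod_iT_i$. By Fubini's theorem, $L<\infty$ almost everywhere under $\nu$, and

$$\mathbf X=\{\beta: s(\beta)\in S,\ G(s(\beta))<\infty\}$$

has full $\mu$-measure. The Gibbs sampler has marginal kernel

$$P(\beta,\cdot)=\int\mu_\omega(\cdot)\,\nu_{s(\beta)}(d\omega),\qquad\beta\in\mathbf X,$$

which is reversible with respect to the $\beta$-marginal $\Pi$ of (1). From any other point where the update is defined, the chain enters $\mathbf X$ in one step. Thus restricting to $\mathbf X$ does not affect uniform ergodicity.

The criterion consists of three conditions.

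- **(H1)** For no $i$ is one of $S_i,T_i$ unbounded above while the other is unbounded below.
- **(H2)** $G(z)<\infty$ for every $z\in S$.
- **(H3)** $L(\omega)<\infty$ for every $\omega\in T$.

**Theorem 2.2** (Characterization of uniform ergodicity). *For the target (1), the following are equivalent.*

1. *Conditions (H1)–(H3) hold.*
2. *There are $\alpha>0$ and a probability measure $\xi$ with $P(\beta,\cdot)\ge\alpha\xi$ for all $\beta\in\mathbf X$.*
3. *For some $V:\mathbb R^p\to[0,\infty)$ with $V(\beta)\to\infty$ as $\|\beta\|\to\infty$, the uniform drift condition holds and the chain is hyper-$V$ uniformly ergodic.*
4. *The chain is uniformly ergodic.*

*If these statements fail, then (2) holds.*

*Proof.* Each of statements 2 and 3 implies statement 4, and (2) contradicts statement 4. It suffices to derive statements 2 and 3 from statement 1, and to derive (2) from its failure.

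*Step 1: limits of the latent conditionals.* By Hölder's inequality, $\{G_i<\infty\}$ is an interval, so it contains the relative interior of $S_i$. Let $\overline S_i$ be the closure of $S_i$ in $[-\infty,\infty]$. Consider a sequence $z$ in $S_i\cap\{G_i<\infty\}$ converging to $a\in\overline S_i$.

If $a$ is finite and $G_i(a)<\infty$, then $\nu_{i,z}\to\nu_{i,a}$ by dominated convergence. Otherwise $a$ is an endpoint, and we claim that, weakly on $[-\infty,\infty]$,

$$\nu_{i,z}\to\delta_{\sup T_i}\ \text{ at a lower endpoint},\qquad \nu_{i,z}\to\delta_{\inf T_i}\ \text{ at an upper endpoint}.\tag{3}$$

For a lower endpoint, fix an interior point $z_0$ of $S_i$ and a real $R<\sup T_i$. For $z<z_0$,

$$\nu_{i,z}((-\infty,R])\le\Big(\int e^{(w-R)(z_0-z)}\,\nu_{i,z_0}(dw)\Big)^{-1}.$$

The integral diverges as $z\to a$ by Fatou's lemma. When $a=-\infty$ this uses $\nu_{i,z_0}((R,\infty))>0$, and when $a$ is finite it uses $G_i(a)=\infty$. Upper endpoints are symmetric.

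Call an endpoint *singular* if (3) applies and its limit is $\delta_{\pm\infty}$. A finite endpoint with $G_i(a)=\infty$ is always singular. For example, at a lower endpoint a finite $\sup T_i$ would give $G_i(a)\le e^{(z_0-a)\sup T_i}G_i(z_0)$. Hence (H1) and (H2) together say precisely that no endpoint is singular.

*Step 2: the boundary set.* Let $\overline S=\prod_i\overline S_i$, and call a point of $\overline S$ *regular* if none of its coordinates is singular. Define the Lipschitz functions

$$h_i(z)=\begin{cases}z\inf T_i,&z\ge0\text{ and }\inf T_i>-\infty,\\ z\sup T_i,&z\le0\text{ and }\sup T_i<\infty,\\0,&\text{otherwise.}\end{cases}$$

Put $q_i(w,z)=e^{h_i(z)-wz}$, $q(\omega,z)=\prod_iq_i(\omega_i,z_i)$ and $\mu^*=e^{-\sum_ih_i(s_i)}\mu$. Let $\eta$ be the image of $\mu^*$ under $s$, regarded as a measure on $\overline S$ carried by $S$. Then

$$\mu_\omega=\frac{q(\omega,s)}{L(\omega)}\,\mu^*,\qquad L(\omega)=\int q(\omega,z)\,\eta(dz).$$

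Since $L$ is finite somewhere, $\eta$ is finite on bounded sets.

If an infinite endpoint of $\overline S_i$ is not singular, then $q_i(w,\cdot)\le1$ on the corresponding half-line for all $w\in T_i$. Equality holds when $w$ is the limit point in (3). This gives two facts.

**(a)** Let $A$ be a compact set of regular points. Then $q_i(w,z_i)$ is bounded above for $z\in A\cap S$ and $w$ in any bounded subset of $T_i$.

**(b)** Let $z^*$ be regular, and let $\omega^*\in T$ agree with the limit in (3) at every infinite coordinate of $z^*$. Then $q(\omega^*,\cdot)$ is bounded away from zero near $z^*$. In particular, $L(\omega^*)=\infty$ if every neighborhood of $z^*$ has infinite $\eta$-measure.

Define the closed set

$$D=\{z\in\operatorname{supp}\eta:\ z\text{ is not regular, or all its neighborhoods have infinite }\eta\text{-measure}\}.$$

Every endpoint of $\overline S_i$ is the $i$th coordinate of a point of the compact set $\operatorname{supp}\eta$. So $D\ne\emptyset$ if (H1) or (H2) fails. Suppose that both hold. If $D=\emptyset$, compactness makes $\eta$ finite, and (a) gives (H3). If $D\ne\emptyset$, then (b) shows that (H3) fails. Therefore statement 1 is equivalent to $D=\emptyset$, and it implies that $\mu^*$ is finite.

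*Step 3: sufficiency.* Assume statement 1. By Step 1 and compactness of $\overline S$, every sequence in $\{\nu_z:z\in S\}$ has a subsequence converging to a probability measure on $\mathbb R^n$. The family is therefore tight. Given $\delta\in(0,1)$, choose a bounded $B\subseteq T$ with $\nu_z(B)\ge1-\delta$ for all $z\in S$.

By (a) and the definition of $q$, there is a constant $c$ with $e^{-c\|z\|}\le q(\omega,z)\le c$ on $B\times S$. In particular, $L$ is bounded above and away from zero on $B$. For some $C_\delta<\infty$, all $\beta\in\mathbf X$ and all Borel sets $\Gamma$, it follows that

$$C_\delta^{-1}\int_\Gamma e^{-c\|s\|}\,d\mu^*\le P(\beta,\Gamma)\le\delta+C_\delta\,\mu^*(\Gamma).$$

The lower bound is statement 2. Since $\delta$ is arbitrary, the upper bound provides $R_l\uparrow\infty$ with $\sup_\beta P(\beta,\{\|\cdot\|>R_l\})\le2^{-l}$. Then $V(\beta)=\sum_{l\ge1}\mathbf 1\{\|\beta\|>R_l\}$ satisfies $PV\le1$. Statement 3 follows from [2, Theorem 2.1].

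*Step 4: necessity.* Assume $D\neq\emptyset$. We apply Proposition 2.1 with $\phi=s$ and $E=\overline S$. Points of $s(\mathbf X)$ are finite and regular, so they lie outside $D$. Moreover, $D\subseteq\operatorname{supp}\eta$ and $\Pi$ is equivalent to $\mu^*$. This verifies the first assumption.

Let $s(\beta_j)\to z^*\in D$, and let $A$ be compact and disjoint from $D$. We may intersect $A$ with $\operatorname{supp}\eta$. It then consists of regular points and has $\eta(A)<\infty$. Let $J$ be the set of singular coordinates of $z^*$.

By Step 1 and Skorokhod's representation, we can construct $\omega^j\sim\nu_{s(\beta_j)}$ converging almost surely to some $\omega^*\in[-\infty,\infty]^n$. The coordinates of $\omega^*$ obey (3) where it applies, and they are infinite exactly on $J$. By bounded convergence, it suffices to show that almost surely

$$\mu_{\omega^j}(s\in A)=\frac{\int_Aq(\omega^j,z)\,\eta(dz)}{\int q(\omega^j,z)\,\eta(dz)}\longrightarrow0.\tag{4}$$

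Suppose first that $J=\emptyset$. The numerator is bounded by (a). Every neighborhood of $z^*$ has infinite measure, so (b) and Fatou's lemma show that the denominator diverges.

Suppose next that $J\ne\emptyset$. Replacing $(\omega_i,s_i)$ by $(-\omega_i,-s_i)$ where needed, we may assume that $z_i^*$ is a lower endpoint and $\omega_i^j\to+\infty$ for $i\in J$. Since $A$ is compact and regular, there are real numbers $c_i>z_i^*$ and $\delta>0$ such that $z_i\ge c_i+\delta$ on $A$ for all $i\in J$. The set $\{z:z_i<c_i,\ i\in J\}$ is a neighborhood of $z^*\in\operatorname{supp}\eta$. It therefore contains a bounded set $A'$ with $\eta(A')>0$.

For $i\notin J$, the factors $q_i(\omega_i^j,z_i)$ are bounded above on $A$ and away from zero on $A'$, uniformly in $j$. For $i\in J$ and large $j$, the function $q_i(\omega_i^j,\cdot)$ is decreasing. Restricting the denominator in (4) to $A'$ gives

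$$\mu_{\omega^j}(s\in A)\le C\prod_{i\in J}\frac{q_i(\omega_i^j,c_i+\delta)}{q_i(\omega_i^j,c_i)}\le C'\exp\Big(-\delta\sum_{i\in J}\omega_i^j\Big)\longrightarrow0.$$

This proves (4), and Proposition 2.1 gives (2). ∎

Thus a sampler of the form (1) that has no global minorization after one step has none after any fixed number of steps.

Two earlier ideas appear in the proof. Tightness of the latent conditionals is a sufficient condition in the location models of [13, Theorem 3.3]. It is not sufficient here, as the flat-prior Pólya–Gamma sampler in Section 4.1 shows. The finite-endpoint dichotomy of Step 1 was observed for shrinkage priors in [12, Proposition 3.3].

## 3. Optimal convergence bounds and drift functions

Suppose that all $S_i$ and $T_i$ are bounded below. We may translate their left endpoints to zero, absorbing the resulting factors into $\mu$ and $\nu_i$. Then (H1) is automatic, while (H2) and (H3) say that $\nu$ and $\mu$ are finite. After normalization, every uniformly ergodic model of this type is therefore covered by the assumption

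$$s\ge0,\qquad \mu\text{ is a probability measure},\qquad\text{each }\nu_i\text{ is a probability measure on }[0,\infty).\tag{5}$$

Under (5) the kernel is defined on all of $\mathbb R^p$. Put

$$g(\beta)=G(s(\beta)),\qquad \epsilon=\int g\,d\mu,\qquad M=\int L^{-1}\,d\nu\in[1,\infty],$$

so that $\Pi=g\mu/\epsilon$.

**Theorem 3.1** (Two-sided kernel bounds). *Under (5), the density $k(\beta,\cdot)$ of $P(\beta,\cdot)$ with respect to $\mu$ satisfies*

$$g(\beta')\le\frac{G(s(\beta)+s(\beta'))}{G(s(\beta))}\le k(\beta,\beta')\le M\,\frac{G(s(\beta)+s(\beta'))}{G(s(\beta))}\le M.\tag{6}$$

*In particular, $P(\beta,\cdot)\ge\epsilon\Pi$. For all $\beta$, all $t\ge1$ and any $V\ge0$ with $PV\le K$,*

$$\|P^t(\beta,\cdot)-\Pi\|_{\rm TV}\le(1-\epsilon)^t,\qquad\|P^{t+1}(\beta,\cdot)-\Pi\|_V\le2K(1-\epsilon)^t.$$

*Proof.* Harris's inequality [7] states that, under a product probability measure, two coordinatewise nonincreasing functions are nonnegatively correlated. The correlation is nonpositive if one of them is nondecreasing instead.

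With $z=s(\beta)$ and $z'=s(\beta')$,

$$k(\beta,\beta')=\int e^{-\omega^Tz'}L(\omega)^{-1}\,\nu_z(d\omega),\qquad\int e^{-\omega^Tz'}\nu_z(d\omega)=\frac{G(z+z')}{G(z)}\le1.$$

Harris's inequality under $\nu$ gives $G(z+z')\ge G(z)G(z')$, which is the first inequality in (6). The second follows from $L\le1$. The function $L^{-1}$ is nondecreasing. When $M<\infty$, Harris's inequality under $\nu$ gives $\int L^{-1}d\nu_z\le M$, and a further application under $\nu_z$ gives the third inequality.

Write $P=\epsilon\Pi+(1-\epsilon)R$, where $R$ is a Markov kernel with $\Pi R=\Pi$. Then $P^t-\Pi=(1-\epsilon)^t(R^t-\Pi)$, which gives the total variation bound. For the weighted bound, apply this identity to $Pf$, noting that $|Pf|\le K$ when $|f|\le V$. ∎

The second inequality in (6) is the starting point of the Pólya–Gamma calculations in [4, 18]. Since $d\Pi/d\mu\le1/\epsilon$, the resulting bound matches the classical one for the independence sampler with proposal $\mu$ [11]. It cannot be improved as a function of $\epsilon$.

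**Proposition 3.2.** *Fix $\epsilon\in(0,1)$ and $t\ge1$. The supremum of $\|P^t(\beta,\cdot)-\Pi\|_{\rm TV}$, over all $\beta$ and all models (5) with this value of $\epsilon$, equals $(1-\epsilon)^t$.*

*Proof.* Take $n=p=1$ and

$$\mu=(1-a)\delta_0+a\delta_1,\qquad\nu=(1-b)\delta_0+b\delta_1,\qquad s(\beta)=-|\beta|\log(1-\theta).$$

For $b,\theta<1$ close to one, the choice $a=(1-\epsilon)/(b\theta)$ gives the prescribed $\epsilon$. Then

$$P(1,\{1\})\ge\frac{a(1-b)}{1-b\theta},\qquad\Pi(\{1\})=\frac{a(1-b\theta)}{\epsilon}.$$

The distance from the initial state $1$ is at least $P(1,\{1\})^t-\Pi(\{1\})$. Let $\theta\uparrow1$ and then $b\uparrow1$. ∎

The bounds (6) also identify the admissible functions $V$. Let $\rho$ be the norm of $P$ on the mean-zero functions in $L^2(\Pi)$.

**Corollary 3.3** (Optimal drift functions and rate). *Assume (5) and $M<\infty$.*

1. *If $0\in\operatorname{supp}\nu_i$ for all $i$, then $V\ge0$ satisfies the uniform drift condition if and only if $\int V\,d\mu<\infty$.*
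2. *If $\int g^{-1/N}d\mu<\infty$ for some integer $N\ge1$, there is a constant $C$ such that, for every $\Pi$-integrable $V\ge0$ and all $t>2N+2$,*
$$\sup_\beta\|P^t(\beta,\cdot)-\Pi\|_V\le C\rho^{\,t-2N-2}\int V\,d\Pi.$$
*No geometric rate smaller than $\rho$ is possible, even for $V=1$. In particular, $\rho\le1-\epsilon$.*

*Proof.* By (6), $PV\le M\int V\,d\mu$. Conversely, suppose that $\int V\,d\mu=\infty$. By compactness, there is $z^*\in[0,\infty]^n$ with $\int_{\{s\in O\}}V\,d\mu=\infty$ for every neighborhood $O$ of $z^*$. Choose $\beta_j$ with $z^j=s(\beta_j)\to z^*$. The ratio $G_i(z_i^j+z_i')/G_i(z_i^j)$ is always at least $G_i(z_i')$, and by (3) it tends to one if $z_i^*=\infty$. Fatou's lemma and (6) give

$$\liminf_jPV(\beta_j)\ge\int V\prod_{i:\,z_i^*<\infty}G_i(s_i)\,d\mu=\infty.$$

For the second part, let $I=\int g^{-1/N}d\mu$. Monotonicity gives $G(z+z')\le G(z)^{1-c}G(z')^c$ for $c\in[0,1]$. Hence (6) implies

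$$Pg^{-c-1/N}\le MI\,g^{-c}.$$

Taking $c=(N-1)/N,\dots,0$ in turn yields $P^Ng^{-1}\le(MI)^N$. For $f\ge0$, reversibility now gives

$$P^{N+1}f\le M\int P^Nf\,d\mu=M\epsilon\int f\,P^Ng^{-1}\,d\Pi\le C_0\int f\,d\Pi,\qquad C_0=M\epsilon(MI)^N.$$

Let $|f|\le V$ and $\bar f=f-\int f\,d\Pi$. Using the last bound twice,

$$\sup|P^t\bar f|\le C_0\|P^{t-N-1}\bar f\|_{L^2(\Pi)}\le C_0\rho^{\,t-2N-2}\sup|P^{N+1}\bar f|\le2C_0^2\rho^{\,t-2N-2}\int V\,d\Pi.$$

Finally, a uniform total variation rate $\rho'$ implies $\langle f,P^{2t}f\rangle=O((\rho')^{2t})$ for bounded mean-zero $f$. The spectral measure of each such $f$ is then carried by $[-\rho',\rho']$. These functions are dense among the mean-zero functions, so $\rho\le\rho'$. ∎

## 4. Examples

In each example, we identify $s$, $\mu$ and $\nu_i$ and then check (H1)–(H3). The design matrix $X\in\mathbb R^{n\times p}$ has rows $x_i^T$. Posteriors are assumed proper, and both conditionals are sampled exactly.

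### 4.1. The Pólya–Gamma and Kolmogorov–Gamma samplers

The likelihoods of logistic regression [14] and of continuous proportion regression with known $\lambda$ [9] are both proportional to

$$\exp\Big(b^T\beta-\sum_{i=1}^n\psi(x_i^T\beta)\Big),\qquad e^{-\psi(u)}=\int e^{-wu^2/2}\,\nu_i(dw),$$

with the following choices.

| Sampler | $\nu_i$ | $\psi(u)$ | $b$ |
|---|---|---|---|
| Pólya–Gamma | $\mathrm{PG}(1,0)$ | $\log\cosh(u/2)$ | $X^T(y-\frac12\mathbf 1_n)$ |
| Kolmogorov–Gamma | $\mathrm{KG}(\lambda,0)$ | $\lambda\log\frac{\sinh(u/2)}{u/2}$ | $\lambda X^T(y-\frac12\mathbf 1_n)$ |

Both mixing laws are convergent sums of independent gamma variables, and both have an exponential moment. Since $0\le\psi(u)\le C|u|$, their supports contain zero.

**Theorem 4.1.** *For any $\sigma$-finite prior $\pi_0$, either sampler is uniformly ergodic if and only if*

$$\int e^{b^T\beta}\,\pi_0(d\beta)<\infty.\tag{7}$$

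*Suppose further that $0\in\operatorname{supp}\pi_0$ and that (7) holds for all vectors in a neighborhood of $b$. Then the sampler is hyper-$V$ uniformly ergodic for every $\Pi$-integrable $V\ge0$, with the optimal rate $\rho$.*

*Proof.* The target has the form (1) with $s_i(\beta)=(x_i^T\beta)^2/2$ and $\mu\propto e^{b^T\beta}\pi_0$. Conditions (H1) and (H2) hold automatically, and (H3) is $L(0)<\infty$, which is (7).

Under the further assumptions, normalize $\mu$. For each $\delta>0$,

$$L(\omega)\ge\mu(\max_is_i\le\delta)\,e^{-\delta\sum_i\omega_i},$$

and the first factor is positive. Taking $\delta$ small gives $M<\infty$. Also $g^{-1/N}\le e^{C'\|\beta\|/N}$, which is $\mu$-integrable for large $N$. Corollary 3.3 applies. ∎

The flat-prior Pólya–Gamma sampler, which is geometrically ergodic [19], is therefore never uniformly ergodic. For the Laplace prior $\pi_0\propto e^{-\tau\|\beta\|_1}$, uniform ergodicity holds exactly when $\tau>\|b\|_\infty$. Since $b$ is the score at zero, this threshold is the smallest penalty at which zero is a posterior mode.

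For a Gaussian prior $N(m_0,\Sigma_0)$, we can compare constants with [2, Theorems 4.1 and 4.2]. Those results use, for $r>1$,

$$K=\|\Sigma_0\|^2\|b+\Sigma_0^{-1}m_0\|^2+\operatorname{tr}\Sigma_0,\qquad\epsilon_r=\exp\Big(-\sum_i\psi\big(\|x_i\|\sqrt{rK}\big)\Big).$$

Their total variation bound is $(1,0)M_r^t(1,1)^T$, where $M_r$ is nonnegative with row sums $1$ and $1-\epsilon_r$. It is thus at least $(1-\epsilon_r)^t$. Here $\mu=N(m_0+\Sigma_0b,\Sigma_0)$ has second moment at most $K$. Since $G$ is convex and nonincreasing, for $X\ne0$,

$$\epsilon\ge G\Big(\int s\,d\mu\Big)\ge\exp\Big(-\sum_i\psi\big(\|x_i\|\sqrt K\big)\Big)>\epsilon_r.$$

The *global* constant $\epsilon$ therefore exceeds each *local* constant $\epsilon_r$. Theorem 3.1 strictly improves their total variation and weighted bounds at every $t\ge1$.

The constant $\epsilon$ can still be extremely small for large $n$. The true uniform rate is $\rho$, for which numerical estimates are developed in [5]. Polynomial mixing bounds from warm starts are given in [10].

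### 4.2. The Albert–Chib sampler for probit regression

Let $a_i=(2y_i-1)x_i$. After a change of sign, the latent variables of [1] are $N(a_i^T\beta,1)$ variables truncated to $[0,\infty)$.

**Proposition 4.2.** *For a proper prior $\pi_0$, the Albert–Chib sampler is uniformly ergodic if and only if every $a_i^T\beta$ is bounded above on $\operatorname{supp}\pi_0$. The condition remains necessary for improper priors.*

*Proof.* Take $s_i(\beta)=-a_i^T\beta$, $\nu_i(dw)=e^{-w^2/2}\mathbf 1\{w>0\}\,dw$ and $\mu=e^{-\|X\beta\|^2/2}\pi_0$. The stated condition is (H1), and (H2) always holds. For a proper prior, $L(\omega)\le e^{\|\omega\|^2/2}$, which gives (H3). ∎

For $X\ne0$, the geometric ergodicity proved under flat and Gaussian priors in [3, 17] therefore cannot be strengthened to uniform ergodicity.

### 4.3. Linear regression with shrinkage priors

Let $y\sim N(X\beta,\sigma^2I_n)$, with a proper inverse gamma prior on $\sigma^2$. Given $\sigma$, let the $\beta_j$ be independent with density $\sigma^{-1}\varphi(\beta_j/\sigma)$, where

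$$\varphi(u)=\int_0^\infty e^{-wu^2/2}\,\nu_0(dw),\qquad 0\in\operatorname{supp}\nu_0.$$

The two-block sampler alternates between $(\beta,\sigma^2)$ and the $p$ mixing variables, as in [15].

**Proposition 4.3.** *This sampler is uniformly ergodic if and only if $\varphi(0)<\infty$ and $X$ has rank $p$.*

*Proof.* Use the parameter $(\beta,\log\sigma^2)$ and $s_j=\beta_j^2/(2\sigma^2)$. Then $S_j=[0,\infty)$, (H1) holds, and (H2) is $\varphi(0)<\infty$. Condition (H3) is

$$\iint\sigma^{-n-p}\,e^{-\|y-X\beta\|^2/(2\sigma^2)}\,d\beta\,\pi_0(d\sigma^2)<\infty.$$

The inner integral is infinite if $\operatorname{rank}X<p$. Otherwise it is at most $C\sigma^{-n}$, which is integrable under the inverse gamma prior. ∎

The two-block Bayesian lasso sampler, shown to be geometrically ergodic in [15], is thus uniformly ergodic exactly under full column rank. For the horseshoe prior with a fixed global scale, $\varphi(0)=\infty$ and uniform ergodicity always fails. Finiteness of $\varphi(0)$ appears as a sufficient condition for a regularized logistic model in [12].

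### 4.4. Logistic mixed models

Wang and Roy [18] use a Gaussian prior on the fixed effects, and gamma priors truncated to $[\tau_0,\infty)$ on the random-effect precisions. They prove uniform ergodicity when $\tau_0>0$ and the shape parameters satisfy a lower bound.

Their sampler has the form (1), with the precisions and the Pólya–Gamma variables as latent variables. For proper priors, (H1) and (H2) hold. If $\tau_0>0$, then $L$ is a finite Gaussian integral throughout $T$. If $\tau_0=0$, then $L(0)$ integrates the exponential of a linear function over all random effects, and is infinite. So the truncation is necessary and sufficient, and the bound on the shapes can be removed.

## 5. Results for dependent data augmentation Gibbs samplers

We now allow an arbitrary random precision matrix, as in [2, Section 5]. Let $\nu$ be a probability measure on the positive semidefinite $p\times p$ matrices, with $0\in\operatorname{supp}\nu$. Consider a proper target

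$$\widetilde\Pi(d\beta,dF)\propto\exp\big(-\tfrac12\beta^TF\beta-U(\beta)\big)\,d\beta\,\nu(dF).\tag{8}$$

Write $\mu_F$ and $\nu_\beta$ for its conditionals, and $P$ for the marginal kernel in $\beta$. Convexity of $U$ can take the place of independence.

**Theorem 5.1.** *Let $U:\mathbb R^p\to\mathbb R$ be convex. If $\int e^{-U}d\beta<\infty$, then for some $a>0$ the function $V(\beta)=e^{a\|\beta\|}$ satisfies the uniform drift condition, and the chain is hyper-$V$ uniformly ergodic. If $\int e^{-U}d\beta=\infty$, then (2) holds.*

*Proof.* Let $E$ be the closed unit ball and $\phi(\beta)=\beta/(1+\|\beta\|)$. Let $D$ be the closed set of unit vectors $u$ with $U(ru)\le U(0)$ for all $r\ge0$. These are recession directions, so $U(\beta+ru)\le U(\beta)$ for all $\beta$, $r\ge0$ and $u\in D$ [16, Theorem 8.6]. In particular, $\int e^{-U}=\infty$ if $D\ne\emptyset$.

For a unit vector $v\notin D$, we have $U(rv)>U(0)+1$ for some $r>0$. The same holds for nearby unit vectors, and convexity gives uniform linear growth in those directions. Thus, for every compact $A\subseteq E\setminus D$, there are $C,c>0$ with

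$$e^{-U(\beta)}\le Ce^{-c\|\beta\|}\qquad\text{when }\phi(\beta)\in A.\tag{9}$$

It follows that $\int e^{-U}<\infty$ if and only if $D=\emptyset$.

Suppose that $D=\emptyset$, so that (9) holds everywhere. Under $\mu_F$, given the direction $u$, the radius has density proportional to $e^{-r^2u^TFu/2}r^{p-1}e^{-U(ru)}$. The first factor is nonincreasing in $r$. Harris's inequality in one variable gives, for all $F$,

$$\int e^{c\|\beta\|/2}\,\mu_F(d\beta)\le\sup_{\|u\|=1}\frac{\int_0^\infty e^{cr/2}r^{p-1}e^{-U(ru)}\,dr}{\int_0^\infty r^{p-1}e^{-U(ru)}\,dr}<\infty.$$

This is the uniform drift condition. For $\|\beta\|\le R$ we have $\nu_\beta(dF)\ge e^{-R^2\|F\|/2}\nu(dF)$, which gives a minorization on every ball. Now apply [2, Theorem 2.1].

Suppose that $D\ne\emptyset$. The first assumption of Proposition 2.1 holds because $\Pi$ has a positive density. For the second, let $\|\beta_j\|\to\infty$ and $u_j=\beta_j/\|\beta_j\|\to u\in D$. For each $\delta>0$,

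$$\nu_{\beta_j}(u_j^TFu_j>2\delta)\le\frac{e^{-\delta\|\beta_j\|^2/2}}{\nu(\|F\|\le\delta)}\longrightarrow0.\tag{10}$$

Fix an integer $N\ge1$. Take $j$ with $2N\|u_j-u\|\le1$, and $F$ with $u_j^TFu_j\le N^{-2}$. Let $B$ be the open unit ball, $\gamma(\beta)=e^{-\beta^TF\beta/2}$ and $I=\int_B\gamma$. Scaling gives $\int_{lB}\gamma\le l^pI$ for $l\ge1$, so (9) implies

$$\int_{\{\phi\in A\}}\gamma e^{-U}\le C\sum_{l\ge1}e^{-c(l-1)}l^pI=C'I.$$

The balls $B+2lu_j$, for $1\le l\le N$, are disjoint. Each lies in $2B+2lu$, where $U\le U_2:=\sup_{2B}U$. For $v=2lu_j$, symmetry of $B$ gives

$$\int_{B+v}\gamma=\gamma(v)\int_B\gamma(\beta)\cosh(v^TF\beta)\,d\beta\ge e^{-2}I.$$

Hence $\int\gamma e^{-U}\ge Ne^{-2-U_2}I$. It follows that $\mu_F(\phi\in A)\le C''/N$, with $C''$ independent of $F$, $j$ and $N$. By (10), $\limsup_jP(\beta_j,\{\phi\in A\})\le C''/N$. Letting $N\to\infty$ verifies the second assumption. ∎

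**Example** (Multivariate linear regression). Suppose that the rows of $Y-X\mathcal B$ are independent $N(0,\Sigma)$. Give $\Sigma$ a proper inverse-Wishart prior, and give $\mathcal B$ an independent prior with a positive log-concave density, possibly improper. Let $\hat{\mathcal B}$ be any least squares solution. The target has the form (8) with

$$\beta=\operatorname{vec}(\mathcal B-\hat{\mathcal B}),\qquad F=\Sigma^{-1}\otimes X^TX,$$

where $\nu$ is induced by a Wishart law for $\Sigma^{-1}$. The sampler is therefore uniformly ergodic if and only if the prior on $\mathcal B$ is proper. The corresponding example in [2] assumes a Gaussian prior and an invertible $X^TX$.

**Example** (Independence and convexity cannot both be dropped). In (8), take $p=2$ and $e^{-U(\beta)}=(1+\|\beta\|^2)^{-1}$. Let $\nu$ be the standard Wishart law with three degrees of freedom. Then $\int e^{-U}=\infty$, while $\Pi$ has density proportional to $(1+\|\beta\|^2)^{-5/2}$.

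Given $\beta$, the matrix $F$ is distributed as $HWH$, where $W\sim\nu$ and $H=(I_2+\beta\beta^T)^{-1/2}$. Since $\|H\|=1$, the norm of $HWH$ lies between the two eigenvalues of $W$. So for some $\delta>0$ independent of $\beta$, we have $\delta\le\|F\|\le1/\delta$ with probability at least $1/2$. For such $F$, integration in an eigenbasis bounds the normalizing constant of $\mu_F$ by

$$L_0=\int e^{-\delta r^2/2}dr\int(1+r^2)^{-1}dr.$$

Thus $P(\beta,d\beta')\ge(2L_0)^{-1}e^{-\|\beta'\|^2/(2\delta)-U(\beta')}d\beta'$. The chain is uniformly ergodic, although its conditional at $F=0$ is improper.

**Example** (Uniform ergodicity without uniform drift). Let $\beta\sim N(0,1)$ and $\zeta\mid\beta\sim N(\beta,1)$. Let $\xi\in\{0,1\}$ be an independent fair coin. With $\omega=(\xi,\xi\zeta)$ and $s(\beta)=(\beta^2/2,-\beta)$, the joint law has the form (1), except that $\nu$ is not a product. Here

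$$P(\beta,\cdot)=\tfrac12N(0,1)+\tfrac12N(\beta/2,3/4).$$

This chain is uniformly ergodic. However, $P^t(\beta,\cdot)\ge2^{-t}N(2^{-t}\beta,1-4^{-t})$, so $P^tV$ is unbounded for every $t$ and every $V\to\infty$.

## 6. Summary and future directions

For Gibbs samplers of the form (1), Theorem 2.2 reduces uniform ergodicity to a sign condition and the finiteness of two normalizing functions. It also shows that the uniform drift approach of [2] loses nothing qualitatively in this class, since every uniformly ergodic sampler has a uniform drift function tending to infinity. For scale mixtures, the same normalizing functions give a minimax optimal bound and, under integrability assumptions, the largest possible class of weights $V$.

Two questions remain open. When the criterion fails, our argument shows that burn-in is unbounded but does not give its growth in terms of the initial state. The proofs also use exact draws from two blocks, and it would be useful to know which further splittings of the parameter preserve the criterion.
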